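# Recovering the Maximum Margin Classifier from Strategic Agents at Every Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification of agents who can move their features, at cost $c$ per unit of distance, to obtain a positive prediction. The true features have diameter $D$ and margin $d_*$. Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan gave an algorithm with finitely many mistakes which, when $d_*>2/c$, also causes finitely many manipulations and converges to the maximum margin classifier. In dimension at least two, we obtain convergence for every $d_*>0$. For Euclidean costs, convergence with probability $1-\delta$ is compatible with the optimal worst-case mistake bound $O((D/d_*)^2)$, uniformly in $c$ and $\delta$. Almost sure convergence is compatible with $O((D/d_*)^6)$ mistakes, and the exponent six is optimal for deterministic learners. We also lower the margin needed for finitely many manipulations to the sharp threshold $1/c$, with matching upper and lower bounds for all $\ell_p$ costs, $1<p<\infty$.

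## 1 Introduction

A lender who publishes a scoring rule should expect applicants near the cutoff to adjust their files. The lender then learns from distorted data, and the distortion affects the applicants who say most about where the cutoff belongs. Online strategic classification models this interaction. In each round a learner announces a classifier, an agent reports its best response, and the learner is told the true label.

The learner has three goals: to make few mistakes, to provoke few manipulations, and to find the maximum margin classifier of the true features. The last goal appears out of reach when manipulation is cheap, since an accurate classifier may then induce every positive agent to misreport. We show that it can still be met with boundedly many mistakes, and we determine how many are needed.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016). Ahmadi et al. (2021) introduced the strategic perceptron, together with the shifted threshold and the proxy data used below.

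The closest work is Shen et al. (2024), whose model and assumptions we adopt. Their Theorems 1–3 concern the strategic max-margin (SMM) algorithm. They give a mistake bound for all $d_*>0$, and a manipulation bound and almost sure convergence for $d_*>2/c$. Their Example 2 shows that SMM can lose both of the latter properties when $1/c<d_*<2/c$. Ho-Nguyen et al. (2025) develop the same geometric analysis for non-strategic data. Other later work treats noise and restricted feedback (Zhao et al., 2025; Balcan and Beyhaghi, 2025) or manipulation graphs (Hutton et al., 2026). We know of no earlier guarantee of margin recovery with finitely many mistakes for $d_*\le 2/c$.

Several of our tools are borrowed. The argument that proxies remain separable, and the one-step decrease of the margin, come from Shen et al. (2024). We sum these decreases as in the analysis of Gilbert's nearest point method (Gilbert, 1966; Gärtner and Jaggi, 2009). That infinitely many projections determine a compactly supported distribution goes back to Rényi (1952), and Lemma 2 is a standard fact about ridge functions (Lin and Pinkus, 1993). Balcan and Beyhaghi (2025) also use rejected agents as clean samples.

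### 1.2 Outline and contributions

Section 2 describes the model, Section 3 gives three deterministic algorithms, and Section 4 analyzes them. None of the algorithms needs to know $D$ or $d_*$.

- Algorithm 1 causes finitely many mistakes and manipulations whenever $d_*>1/c$ (Theorem 1). The threshold is sharp (Proposition 1), and for $\ell_p$ costs so is the bound (Theorem 4).
- Algorithm 2 recovers the maximum margin classifier for every $d_*>0$ with probability $1-\delta$ (Theorem 2). It tilts the classifier slightly and combines the responses into estimates of moments of the unobserved features. Its mistake bound has neither the logarithmic factor nor the dependence on $c$ found in the bound for SMM.
- Algorithm 3 recovers that classifier almost surely for every $d_*>0$, with a larger mistake bound (Theorem 3). Theorem 5 shows that the increase is unavoidable.

Corollary 1 combines the guarantees in a single learner. Our lower bounds on mistakes and manipulations concern deterministic learners in high dimension. Algorithms 2 and 3 use very long sampling stages, and we claim no convergence rate for them.

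### 1.3 Notation

The dual of a norm $\|\cdot\|$ on $\mathbb R^d$ is $\|\cdot\|_*$. Distances are measured in $\|\cdot\|$, and $\operatorname{sign}(0)=+1$. A *rule* is an affine function $f(x)=y^\top x+b$ with $\|y\|_*=1$, and $y$ is its *normal*. Convergence of rules means convergence of $(y,b)$.

## 2 Problem Setting

Each agent has true features $A\in\mathcal A=\mathcal A^+\cup\mathcal A^-\subset\mathbb R^d$. Its label $\ell=\ell(A)$ equals $\pm1$ on $\mathcal A^\pm$.

### 2.1 Manipulation and agent responses

**Assumption 1 (Cost).** Moving from $A$ to $x$ costs $c\|x-A\|$. The learner knows $c$ and the norm. The norm and its dual are strictly convex.

For $\|y\|_*=1$, let $v(y)$ be the unit vector with $y^\top v(y)=1$. By Assumption 1, $v$ is an odd homeomorphism between the two unit spheres. Its inverse is the gradient of $\|\cdot\|$.

To *play* a rule $f$ is to publish the classifier $x\mapsto\operatorname{sign}(f(x)-2/c)$. An agent gains $2$ from changing its prediction to positive, so it reports
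$$
r=\begin{cases}A+(2/c-f(A))\,v(y),&0\le f(A)<2/c,\\ A,&\text{otherwise.}\end{cases}
$$
The resulting prediction is $\operatorname{sign}f(A)$. The learner observes only $r$ and $\ell$. A round is a *mistake* if the prediction differs from $\ell$, and a *manipulation* if $r\ne A$. The learner may also publish a constant classifier, in which case $r=A$.

### 2.2 Margins and truthfulness

**Assumption 2 (Margin and boundedness).** Both classes are nonempty, $\mathcal A$ has diameter $D<\infty$, and $d_*:=\max_f\inf_{A\in\mathcal A}\ell(A)f(A)>0$, where the maximum is over rules.

We write $f_*(x)=y_*^\top x+b_*$ for the maximizer. By the separation theorem, $2d_*$ is the distance between $\operatorname{conv}\mathcal A^+$ and $\operatorname{conv}\mathcal A^-$.

**Proposition 1.** *If $d_*>1/c$, playing $f_*+1/c$ causes no mistake and no manipulation. If $\mathcal A$ is compact and $d_*\le1/c$, no classifier has this property.*

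*Proof.* Constant classifiers make mistakes. A rule $f$ has the property exactly when $f<0$ on $\mathcal A^-$ and $f\ge2/c$ on $\mathcal A^+$. This holds for $f_*+1/c$ when $d_*>1/c$. For compact $\mathcal A$, it forces $2d_*>2/c$. ∎

This corrects a remark at the start of Section 4 of Shen et al. (2024), which places the threshold at $2/c$.

Assumptions 1 and 2 are in force throughout. All our upper bounds on mistakes and manipulations hold for every sequence of agents, including adaptively chosen ones. Convergence needs one more assumption.

**Assumption 3 (Sampling).** The set $\mathcal A$ is closed, and the agents are drawn i.i.d. from a distribution with support $\mathcal A$.

### 2.3 Proxy data

After playing $f$, the learner forms the *proxy* $s$. It equals $r-(2/c)v(y)$ if $\ell=-1$ and $f(r)=2/c$, and it equals $r$ otherwise. Thus
$$
s=A+\ell\lambda v(y)\quad\text{for some }\lambda\in[0,2/c].\tag{1}
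$$
If $f(A)\notin[0,2/c]$, then $s=A$. Otherwise $f(s)=0$ when $\ell=-1$, and $f(s)=2/c$ when $\ell=+1$. By (1),
$$
y_*^\top v(y)\ge0\quad\Longrightarrow\quad \ell f_*(s)\ge d_*.\tag{2}
$$

## 3 Algorithms

Every algorithm starts with constant classifiers. It predicts $+1$ once, and then predicts the first observed label until the other label appears. This yields true points $a^\pm\in\mathcal A^\pm$, with no manipulation and at most two mistakes. We omit these two mistakes from all counts.

Let $\mathcal B$ be the set of points within distance $D$ of $\operatorname{conv}\mathcal A$. It is convex, has diameter at most $3D$, and lies within distance $2D$ of $a^-$.

**Lemma 1.** *If $f(a^-)<0$ and playing $f$ results in a mistake, then $\ell f(s)\le0$ and $s\in\mathcal B$.*

*Proof.* This is clear if $s=A$. Otherwise $\ell=-1$, $f(s)=0$, and $\lambda=f(A)\le f(A)-f(a^-)\le D$. ∎

A *pair* $V=(V^+,V^-)$ consists of two finite sets with $a^\pm\in V^\pm$ and $V^-\subset\mathcal B$. It is *valid* if $\pm f_*\ge d_*$ on $V^\pm$. The initial pair $(\{a^+\},\{a^-\})$ is valid. To *insert* a point is to add it to the set corresponding to its label.

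Let $\mu_V\le D/2$ be half the distance between the convex hulls of $V^+$ and $V^-$. If $\mu_V>0$, fix closest points $x^\pm\in\operatorname{conv}V^\pm$. Let $m_V$ be their midpoint, let $y_V$ be the gradient of the norm at $x^+-x^-$, and put $f_V(x)=y_V^\top(x-m_V)$. First-order optimality of $x^\pm$ gives
$$
v(y_V)=\frac{x^+-x^-}{2\mu_V},\qquad f_V(x^\pm)=\pm\mu_V,\qquad \pm f_V\ge\mu_V\text{ on }V^\pm.\tag{3}
$$

### 3.1 Half-offset maximum margin algorithm

SMM plays $f_V$, which puts the entire manipulation region on the positive side of the bisector. Our first algorithm centers this region between the classes.

> **Algorithm 1.** Input: $\tau\ge1/c$.
>
> Start from the initial pair $V$. While $\mu_V>\tau$, play $f_V+1/c$ and insert the proxy into $V$.

### 3.2 Checking rounds and probing stages

The other two algorithms require $d\ge2$ and share two subroutines.

A *checking round* with parameter $\theta\in(0,1/2]$ plays $f_V-(1-\theta)\mu_V$. It inserts the proxy into $V$ if and only if $\ell f_V(s)<(1-\theta)\mu_V$. Because the threshold is high, a positive agent that violates the margin by this much is rejected, and so reveals its true features.

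A *probing stage* gathers information without needing mistakes. Its basis is that a function that is constant along $v(y)$ has the same value at $r$ as at $A$.

**Lemma 2.** *Let $v_0,\dots,v_k$ be nonzero and pairwise non-parallel. Every polynomial $g$ of degree at most $k$ is a sum of polynomials $g_0+\dots+g_k$ such that $g_j(x+tv_j)=g_j(x)$ for all $x$ and $t$.*

The proof is in the appendix. Enumerate the polynomials with rational coefficients as $Q_1,Q_2,\dots$, and put $w_i=1+Q_i^2$. Let $\mathcal G_n$ consist of $w_i,w_ix_1,\dots,w_ix_d$ for $i\le n$. Let $k$ be the largest degree in $\mathcal G_n$.

*Stage $n$ around a rule $f$, with tolerance $\varepsilon\in(0,1/2]$*, proceeds as follows. Here $y$ is the normal of $f$.

1. Choose distinct dual unit vectors $y_0,\dots,y_k$ with $\|y_j-y\|_*\le\min\{\varepsilon,2^{-n}\}$ and $\|v(y_j)-v(y)\|\le\varepsilon$. No two are opposite, so the vectors $v(y_j)$ are pairwise non-parallel. Split each $g\in\mathcal G_n$ along these vectors by Lemma 2.
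2. For $j=0,\dots,k$, play $f_j(x)=f(x)+(y_j-y)^\top(x-a^-)$ until $L$ positive agents have responded. Call their responses $r_{j1},\dots,r_{jL}$. The number $L$ is specified in Lemma 7. The stage is *interrupted* at its first mistake, and is *completed* if it ends without one.
3. On completion, set $\widehat g=\frac1L\sum_{j,l}g_j(r_{jl})$ for each $g\in\mathcal G_n$. If all $\|r_{jl}\|\le n$ and all $\widehat{w_i}\ge1/2$, output
$$
X_n=\big\{(\widehat{w_ix_1},\dots,\widehat{w_ix_d})/\widehat{w_i}:\ i\le n\big\}.
$$
Otherwise output $X_n=\varnothing$.

Stages are numbered consecutively over the whole run. Let $U$ consist of $a^-$ and the correctly classified negative agents of all stages so far. These agents were truthful, so the learner knows $U$.

### 3.3 Margin recovery with prescribed confidence

Algorithm 2 keeps a pair $V$ that is always valid, and a working pair $W$ that also contains statistical estimates.

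> **Algorithm 2.** Input: a valid pair $V$ and $\delta\in(0,1)$. Repeat the following *epoch*.
>
> **Step 1.** Set $\gamma=\mu_V/4$ and $W=V$.
>
> **Step 2.** While $\mu_W\ge\gamma$, run the next stage $n$ around $f_W$ with tolerance $\min\{1/2,\gamma/\mu_W\}$.
> - If it is interrupted, insert the proxy of the mistake into $W$.
> - If it is completed, add $X_n+2^{-n}(\mu_W/\gamma)v(y_W)$ to $W^+$, and then add $U$ to $W^-$.
>
> **Step 3.** Play checking rounds with $\theta=1/2$ until $\mu_V\le2\gamma$.

### 3.4 Almost sure margin recovery

Algorithm 3 discards old estimates, and uses the current one only when it is close to $f_V$. Define
$$
\chi(\theta)=\sup\{\|y-y'\|_*:\ \|y\|_*=\|y'\|_*=1,\ y'^\top v(y)\ge1-\theta\}.
$$
Since $v$ is continuous and injective, compactness gives $\chi(\theta)\to0$ as $\theta\to0$. Fix a nondecreasing function $\vartheta:(0,1/2]\to(0,1/8]$ with $\chi(\vartheta(\varepsilon))<\varepsilon$. For the Euclidean norm, take $\vartheta(\varepsilon)=\varepsilon^2/4$.

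Let $\mathcal T(V,\varepsilon)$ be the set of rules $f$, with normal $y$, such that
$$
\|y-y_V\|_*<\varepsilon,\qquad |f(m_V)|<\mu_V/4,\qquad f(a^-)<0.
$$
This set is open in the space of rules and contains $f_V$.

> **Algorithm 3.** Input: a valid pair $V$. Set $\varepsilon=\delta=1/2$ and $\widehat f=f_V$. Checking rounds use $\theta=\vartheta(\varepsilon)$. For $n=1,2,\dots$:
>
> **Step 1.** If $\widehat f\in\mathcal T(V,\varepsilon)$, set $f=\widehat f$. Otherwise play one checking round, and then set $f=f_V$.
>
> **Step 2.** Run stage $n$ around $f$ with tolerance $\varepsilon$.
>
> **Step 3a.** If it is completed, put $W_n=(X_n\cup\{a^+\},U)$. If $\mu_{W_n}>0$, set $\widehat f=f_{W_n}$.
>
> **Step 3b.** If it is interrupted, let $s$ be the proxy of the mistake. If $\ell f_V(s)\le\mu_V/2$, play checking rounds until an insertion occurs. Otherwise halve $\varepsilon$.

## 4 Theoretical Guarantees

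Table 1 summarizes the Euclidean case, with $K=D+2/c$.

| Algorithm | Mistakes | Manipulations | Recovery of $f_*$ |
|---|---|---|---|
| SMM (Shen et al.) | $O\big(\frac{K^2}{d_*^2}\log\frac K{d_*}\big)$ | $O\big(\frac{K^2}{(d_*-2/c)^2}\log\frac K{d_*}\big)$ if $d_*>\frac2c$ | a.s. if $d_*>\frac2c$ |
| Algorithm 1, $d_*>\tau=\frac1c$ | $O\big(\frac{D^2}{d_*(d_*-1/c)}\big)$ | $O\big(\frac{D^2}{d_*(d_*-1/c)}\big)$ | a.s. |
| Algorithm 2 | $O(D^2/d_*^2)$ | see Corollary 1 | probability $1-\delta$, all $d_*>0$ |
| Algorithm 3 | $O(D^6/d_*^6)$ | see Corollary 1 | a.s., all $d_*>0$ |

*Table 1. Shen et al. state their leading factor in terms of the two class diameters. The diameter $D$ is at most their sum plus $2d_*$.*

### 4.1 Preliminaries

The smoothness of the norm enters through the following functions of $\sigma\in[0,1]$ and $\eta\in(0,1]$:
$$
\omega(\sigma)=\sup_{\|u\|=1,\ \|z\|\le\sigma}\big(\|u+z\|-1-\nabla\|u\|^\top z\big),
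$$
$$
\varphi(\eta)=\sup_{0\le\sigma\le1}\big(\sigma\eta-\omega(\sigma)\big),\qquad
\Lambda(\eta)=\sup_{\eta\le t\le1}\frac{t^2}{\varphi(t)}.
$$
The gradient of the norm is uniformly continuous near the unit sphere, so $\omega(\sigma)=o(\sigma)$. Hence $0<\varphi(\eta)\le\eta$, and $\Lambda$ is finite, nonincreasing and at least $1$. The next lemma is proved in the appendix.

**Lemma 3.** *For the $\ell_p$-norm with $1<p<\infty$, put $q=\max\{2,p/(p-1)\}$. Then $\Lambda(\eta)=O_p(\eta^{2-q})$. For $p=2$ we have $\Lambda\le2$.*

We say that pairs $V_n$ *exhaust* $\mathcal A$ if $\operatorname{dist}(A,V_n^\pm)\to0$ for every $A\in\mathcal A^\pm$.

**Lemma 4.**

*(a) If $\pm f_*\ge\gamma>0$ on $V^\pm$, then*
$$
\mu_V\ge\gamma,\qquad y_*^\top v(y_V)\ge\gamma/\mu_V,\qquad |f_*(m_V)|\le\mu_V-\gamma.
$$

*(b) If the $V_n$ exhaust $\mathcal A$, then $\limsup\mu_{V_n}\le d_*$. If they also satisfy the hypothesis of (a) with $\gamma_n\to d_*$, then $f_{V_n}\to f_*$.*

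*Proof.* (a) We have $\pm f_*(x^\pm)\ge\gamma$, so $y_*^\top(x^+-x^-)\ge2\gamma$. Together with (3), this gives the first two inequalities. The third follows from $\|m_V-x^\pm\|=\mu_V$.

(b) Every point of $\operatorname{conv}\mathcal A^\pm$ is a limit of points of $\operatorname{conv}V_n^\pm$, which proves the first claim. Under the additional hypothesis, (a) gives $y_*^\top v(y_{V_n})\to1$ and $f_*(m_{V_n})\to0$. The first limit implies $y_{V_n}\to y_*$. The midpoints are bounded, so the second implies that the intercepts converge to $b_*$. ∎

By (2) and Lemma 4(a), a proxy obtained from a rule with normal $y_V$ satisfies $\ell f_*(s)\ge d_*$ whenever $V$ is valid.

The following estimate underlies all our bounds. It does not assume validity, and it allows $V^+$ to contain arbitrary points. This is why wrong estimates cannot spoil the mistake bound of Algorithm 2.

**Lemma 5.** *Let $0<\theta\le1$ and $0\le\rho<\gamma\le D$. Suppose a pair $V$ grows by insertions. Consider the insertions of points $s\in\mathcal B$ such that $\ell f_V(s)\le\mu_V-\theta(\mu_V-\rho)$ beforehand and $\mu_V\ge\gamma$ afterwards. Their number is at most*
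$$
N(\theta,\rho,\gamma):=\frac{16D^2}{\theta^2\gamma(\gamma-\rho)}\,\Lambda\Big(\frac{\theta(\gamma-\rho)}{4D}\Big).
$$

*Proof.* Let $\mu\ge\mu'\ge\gamma$ be the values of $\mu_V$ before and after such an insertion. Put $G=\mu-\rho$, $G'=\mu'-\rho$ and $e=\ell(x^\ell-s)$. By (3),
$$
y_V^\top e=\mu-\ell f_V(s)\ge\theta G.
$$
Since $s,x^-\in\mathcal B$ and $\|x^+-x^-\|\le D$, we also have $\|e\|\le4D$.

For $\sigma\in[0,1]$, move $x^\ell$ a fraction $\beta=\sigma\mu/(2D)\le1$ of the way to $s$. This gives
$$
2\mu'\le\|x^+-x^--\beta e\|\le2\mu\Big(1-\frac{\sigma\theta G}{4D}+\omega(\sigma)\Big).
$$
Optimizing over $\sigma$ yields $G-G'\ge\gamma\,\varphi(\theta G/(4D))$. Since $G\ge\gamma-\rho$,
$$
\frac1{G'}-\frac1G\ge\frac{G-G'}{G^2}\ge\frac{\gamma\theta^2}{16D^2\,\Lambda(\theta(\gamma-\rho)/(4D))}.
$$
While $\mu_V\ge\gamma$, the quantity $1/(\mu_V-\rho)$ is positive, nondecreasing and at most $1/(\gamma-\rho)$. The bound follows. ∎

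The type of a round (a round of Algorithm 1, a checking round, or a probing round) is fixed before its agent is drawn. Under Assumption 3, apply the conditional Borel–Cantelli lemma to a countable base of $\mathcal A$. Almost surely:

**(E)** *For each type that occurs infinitely often, every nonempty relatively open subset of $\mathcal A$ is visited in infinitely many rounds of that type.*

All convergence proofs take place on this event. On it, every stage ends. Moreover, $U$ becomes dense in $\mathcal A^-$ if there are infinitely many stages and finitely many mistakes.

**Lemma 6.** *Suppose $V$ is initially valid and changes only in checking rounds.*

*(a) A checking round inserts exactly when $\ell f_V(A)<(1-\theta)\mu_V$, and in particular whenever it is a mistake. The pair stays valid. If all parameters are at least $\theta_0$, there are at most $N(\theta_0,0,d_*)$ insertions.*

*(b) On (E), suppose that from some time on $\theta$ is constant and infinitely many checking rounds are played without an insertion. Then $\ell(A)f_V(A)\ge(1-\theta)\mu_V$ for all $A\in\mathcal A$. In particular, $d_*\ge(1-\theta)\mu_V$.*

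*Proof.* If $f_V(A)<(1-\theta)\mu_V$, then $s=A$, and a mistake means $\ell=+1$. Otherwise both $f_V(A)$ and $f_V(s)$ are at least $(1-\theta)\mu_V$. In that case a mistake, an insertion and the inequality in (a) are each equivalent to $\ell=-1$. This proves the first claim.

An inserted point is either $A$ or the proxy of a mistake, so it lies in $\mathcal B$ by Lemma 1. Validity is preserved because the played normal is $y_V$. Lemma 5 gives the count.

For (b), the agents that would cause an insertion form a relatively open subset of $\mathcal A$. By (E), it is empty. ∎

**Lemma 7.** *Given $\delta$, the learner can choose the stage lengths so that the following holds under Assumption 3. There are events $F_n$ with $\mathbb P(F_n)\le\delta2^{-n}$ such that:*

*(a) if stage $n$ is completed and $F_n$ does not occur, then $f_*\ge d_*-2^{-n}$ on $X_n$;*

*(b) if, for all large $n$, stage $n$ is completed and $F_n$ does not occur, then $\operatorname{dist}(A,X_n)\to0$ for every $A\in\mathcal A^+$.*

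*Proof.* Put $R_n=n+2/c+\|a^+\|$. For a positive agent, let $\bar A=A$ if $\|A\|\le R_n$, and let $\bar A=a^+$ otherwise. Let $M$ bound all the $|g_j|$ on the ball of radius $R_n$. Choose $\zeta\in(0,1/2]$ with
$$
2\zeta\Big(R_n+\sum_{i\le d}\|e_i\|\Big)\le2^{-n},
$$
where the $e_i$ are the coordinate vectors. Take $L\ge n(d+1)(k+1)M^22^n/(\delta\zeta^2)$. The learner knows all these quantities.

Condition on the history at the start of the stage. The next $(k+1)L$ positive agents are i.i.d., whether or not the stage lasts long enough to see them. Split them into consecutive blocks $(A_{jl})_{l\le L}$, and put
$$
\bar g=\frac1L\sum_{j,l}g_j(\bar A_{jl}).
$$
Write $\mathbb E_+$ for expectation over one positive agent. Then $\bar g$ has mean $\mathbb E_+g(\bar A)$ and variance at most $(k+1)M^2/L$. Let $F_n$ be the event that stage $n$ starts and some $\bar g$, $g\in\mathcal G_n$, differs from its mean by more than $\zeta$. Chebyshev's inequality gives $\mathbb P(F_n)\le\delta2^{-n}$.

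(a) If $X_n\ne\varnothing$, all $r_{jl}$ have norm at most $n$, so $\bar A_{jl}=A_{jl}$. Since $g_j(r_{jl})=g_j(A_{jl})$, we get $\widehat g=\bar g$. By the choice of $\zeta$, the $i$-th point of $X_n$ is then within $2^{-n}$ of
$$
\xi_{i,n}=\frac{\mathbb E_+[w_i(\bar A)\bar A]}{\mathbb E_+[w_i(\bar A)]}\in\operatorname{conv}\mathcal A^+.
$$
This proves (a).

(b) For large $n$, every response has norm at most $n$, and $\bar A=A$ on $\mathcal A^+$. Off $F_n$ we also have $\widehat{w_i}\ge1-\zeta\ge1/2$. Thus $X_n\ne\varnothing$, and $\xi_{i,n}=\xi_i$ no longer depends on $n$.

It remains to show that each $A_0\in\mathcal A^+$ lies in the closure of $\{\xi_i\}$. Take a continuous function $h$ supported in a small closed ball around $A_0$, with $h(A_0)>0$. Then $\mathbb E_+h^2>0$. As $t\to\infty$, the mean of a positive agent weighted by $1+t^2h^2$ tends to a point of that ball. By the Stone–Weierstrass theorem, $th$ is a uniform limit on $\mathcal A^+$ of polynomials $Q_i$. Hence these weighted means lie in the closure of $\{\xi_i\}$, and so does $A_0$. ∎

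### 4.2 Guarantees for Algorithm 1

**Theorem 1.** *Algorithm 1 has the following properties.*

*(a) If $d_*>\tau$, it never stops. For every $\rho\in[1/c,d_*)$, at most $N(1,\rho,d_*)$ rounds have $\ell f_V(A)\le\rho$. In particular, at most $N(1,1/c,d_*)$ rounds are mistakes or manipulations.*

*(b) If $\tau>1/c$, then for every $d_*>0$ it makes at most $N(1-1/(c\tau),0,d_*)$ mistakes.*

*(c) Under Assumption 3, if $\max\{\tau,d_*\}>1/c$, then almost surely either it stops or $f_V\to f_*$.*

With $\tau=1/c$, part (a) covers all $d_*>1/c$. By Lemma 3, the number of mistakes and of manipulations is then at most
$$
\frac{32D^2}{d_*(d_*-1/c)}\ \text{ for }\ell_2,\qquad O_p\Big(\frac{D^q}{d_*(d_*-1/c)^{q-1}}\Big)\ \text{ for }\ell_p.\tag{4}
$$

*Proof.* While the algorithm runs, $\|s-A\|\le2/c<2\mu_V\le D$, so $s\in\mathcal B$. The played normal is $y_V$, so $V$ stays valid and $\mu_V\ge d_*$.

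If $s\ne A$, then $|f_V(A)|\le1/c$ and $\ell f_V(s)=1/c$. Hence, for $\rho\ge1/c$, the inequality $\ell f_V(A)\le\rho$ implies $\ell f_V(s)\le\rho$. Every mistake and every manipulation has $\ell f_V(A)\le1/c$. Part (a) now follows from Lemma 5 with $\theta=1$. Part (b) follows from the same lemma, because $1/c\le(1-\theta)\mu_V$ for $\theta=1-1/(c\tau)$.

For (c), suppose the algorithm never stops. Lemma 5 with $\gamma=\max\{\tau,d_*\}$ shows that only finitely many rounds have $\ell f_V(A)\le1/c$. Thus eventually $s=A$. By (E) the pairs exhaust $\mathcal A$, and Lemma 4(b) applies. ∎

### 4.3 Guarantees for Algorithm 2

**Theorem 2.** *Let $d\ge2$. For every $d_*>0$ and every sequence of agents, Algorithm 2 makes at most*
$$
2048\,\Lambda\Big(\frac{d_*}{32D}\Big)\frac{D^2}{d_*^2}
$$
*mistakes. Under Assumption 3, the played rules converge to $f_*$ with probability at least $1-\delta$.*

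*Proof.* **Mistakes.** Put $N_0=N(1/2,0,d_*/4)$, so that the claimed bound is $2N_0$. By Lemma 6, $V$ stays valid, and Step 3 makes at most $N(1/2,0,d_*)\le N_0/16$ mistakes in total. The values of $\gamma$ lie in $[d_*/4,D/8]$ and at least halve from one epoch to the next. So there are at most $\log_2(D/d_*)$ epochs.

Each probe satisfies $f_j(a^-)=f_W(a^-)<0$. By Lemma 1, $W^-$ stays in $\mathcal B$. Suppose stage $n$ is interrupted and $2^n\ge16D/d_*$. The same lemma gives
$$
\ell f_W(s)\le\ell f_j(s)+2^{-n}\|s-a^-\|\le2^{-n}\cdot2D\le d_*/8\le\mu_W/2.
$$
By Lemma 5, an epoch contains at most $1+N(1/2,0,\gamma)$ such stages. The extra one accounts for an insertion that takes $\mu_W$ below $\gamma$. The terms $N(1/2,0,\gamma)$ sum over the epochs to at most $4N_0/3$.

Each stage makes at most one mistake, so the total is at most
$$
\frac{N_0}{16}+\frac{4N_0}3+\log_2\frac D{d_*}+\log_2\frac{16D}{d_*}\le2N_0.
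$$

**Convergence.** Assume that (E) holds and no $F_n$ occurs. This has probability at least $1-\delta$.

We claim that $W$ stays valid in any epoch with $\gamma\le d_*$. If $W$ is valid before a stage, then $y_*^\top v(y_W)\ge\gamma/\mu_W$. The tolerance therefore ensures $y_*^\top v(y_j)\ge0$, so an inserted proxy preserves validity by (2). The shift in Step 2 raises $f_*$ by at least $2^{-n}$, so the shifted points of $X_n$ preserve validity by Lemma 7(a). Finally, $U\subset\mathcal A^-$. This proves the claim.

Such an epoch has $\mu_W\ge d_*\ge\gamma$ throughout, and never leaves Step 2. Hence an epoch that reaches Step 3 has $d_*<\gamma$. If it stayed in Step 3 forever, Lemma 6 would give $d_*\ge\mu_V/2>\gamma$, a contradiction.

The last epoch therefore remains in Step 2 forever, and all but finitely many of its stages are completed. Its shifts have norm at most $4\cdot2^{-n}$. By Lemma 7(b) and the density of $U$, the pairs $W$ exhaust $\mathcal A$. Lemma 4(b) gives $\gamma\le\lim\mu_W\le d_*$. So $W$ is valid by the claim, and Lemma 4(b) gives $f_W\to f_*$. The tilts in stage $n$ are at most $2^{-n}$, so the played rules have the same limit. ∎

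### 4.4 Guarantees for Algorithm 3

**Theorem 3.** *Let $d\ge2$ and $\theta_0=\vartheta(d_*/(48D))$. For every $d_*>0$ and every sequence of agents, Algorithm 3 makes at most*
$$
2N(\theta_0,0,d_*)+\log_2(48D/d_*)
$$
*mistakes. For the Euclidean norm this is $O((D/d_*)^6)$. Under Assumption 3, the played rules converge to $f_*$ almost surely.*

*Proof.* **Mistakes.** The pair $V$ stays valid by Lemma 6. Every stage is run around some $f\in\mathcal T(V,\varepsilon)$. If a probe $f_j$ makes a mistake, Lemma 1 gives $\ell f_j(s)\le0$ and $s\in\mathcal B$. Hence
$$
\ell f_V(s)\le|f(m_V)|+\varepsilon\|s-m_V\|+\varepsilon\|s-a^-\|\le\mu_V/4+6D\varepsilon.
$$
Thus $\varepsilon$ is halved only when $\varepsilon>d_*/(24D)$. There are at most $\log_2(24D/d_*)$ halvings, and all checking parameters are at least $\theta_0$.

By Lemma 6 there are at most $N(\theta_0,0,d_*)$ insertions. Each checking mistake is an insertion. Each probing mistake, except possibly the last, leads to an insertion or a halving in Step 3b. This proves the bound. For the Euclidean norm, $\theta_0=(d_*/(48D))^2/4$, which gives the sixth power.

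**Convergence.** We first show that every wait in Step 3b ends. The probe that made the mistake satisfies $y_V^\top v(y_j)\ge1-2\varepsilon\ge0$. By (1), the agent's true features satisfy
$$
\ell f_V(A)\le\ell f_V(s)\le\mu_V/2<(1-\theta)\mu_V.
$$
An endless wait would contradict Lemma 6(b).

So there are infinitely many stages, and all but finitely many are completed. By the Borel–Cantelli lemma, almost surely only finitely many $F_n$ occur. Lemma 7 and the density of $U$ show that the $W_n$ exhaust $\mathcal A$, and that $\pm f_*\ge d_*-2^{-n}$ on $W_n^\pm$ for large $n$. By Lemma 4(b), $\widehat f\to f_*$.

Both $V$ and $\varepsilon$ are eventually constant. Suppose Step 1 plays infinitely many checking rounds. Then $d_*\ge(1-\theta)\mu_V$ by Lemma 6(b), and Lemma 4(a) gives
$$
\|y_*-y_V\|_*\le\chi(\theta)<\varepsilon,\qquad |f_*(m_V)|\le\theta\mu_V<\mu_V/4.
$$
Also $f_*(a^-)<0$, so $f_*$ belongs to the open set $\mathcal T(V,\varepsilon)$. Then $\widehat f$ eventually stays in this set, a contradiction.

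Hence all late stages are run around $\widehat f$, and the played rules converge to $f_*$. ∎

**Corollary 1.** *Let $d\ge2$ and fix $\tau>1/c$. Run Algorithm 1, and if it stops, pass its pair to Algorithm 2. For Euclidean costs, this learner has the following properties.*

- *It makes $O((D/d_*)^2)$ mistakes on every sequence, with a constant depending only on $c\tau$.*
- *If $d_*>\tau$, its manipulations obey (4), and under Assumption 3 its iterates converge to $f_*$ almost surely.*
- *For every $d_*>0$, under Assumption 3, its iterates converge to $f_*$ with probability at least $1-\delta$.*

*With Algorithm 3 in place of Algorithm 2, convergence is almost sure for all $d_*>0$. The mistake bound becomes $O((D/d_*)^6)$ when $d_*\le\tau$, and is unchanged otherwise.*

Here the iterate is $f_V$ during Algorithm 1 and the played rule afterwards. The corollary follows from Theorems 1–3, since Algorithm 1 hands over a valid pair.

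### 4.5 Necessity of the assumptions and optimality of the bounds

In the Euclidean case, the order $(D/d_*)^2$ in Theorem 2 is optimal by the classical perceptron example. Let $0$ be negative. In round $i$, any classifier errs on $0$ or on one of the two candidate positive points $\pm e_i$. This forces $n$ mistakes with $D\le2$ and $d_*\ge1/(2\sqrt n)$.

The next result matches (4), for manipulations and for mistakes separately. It also explains why Corollary 1 needs $\tau>1/c$.

**Theorem 4.** *Consider the $\ell_p$-norm, with $q$ as in Lemma 3. Let $\gamma>1/c$, $R\ge2\gamma$, and*
$$
n=\Big\lfloor\frac{R^q}{2\gamma\,(8(\gamma-1/c))^{q-1}}\Big\rfloor\ge1.
$$
*If $d$ is large enough, then for every deterministic learner there are two instances with $d_*\ge\gamma$ and $D\le2R$ such that:*

*(a) on the first, it makes infinitely many mistakes or causes at least $n-1$ manipulations;*

*(b) on the second, it causes infinitely many manipulations or makes at least $n$ mistakes.*

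*Proof.* We first find vectors $e_0,\dots,e_n$ of norm at most one with the following property. For all signs $\sigma_i$, the convex hull of the points $A_i=(2/c)e_0+\sigma_iRe_i$, $1\le i\le n$, is at distance at least $2\gamma$ from $0$.

For $p\le2$, take coordinate vectors. The $p$-th power of the distance is
$$
(2/c)^p+R^pn^{1-p}\ge(2/c)^p+8(2\gamma)^{p-1}(\gamma-1/c)>(2\gamma)^p.
$$
For $p>2$, use the theorem of Dvoretzky (1961): for every $\epsilon>0$, each normed space of sufficiently large dimension contains vectors with $(1-\epsilon)\|a\|_2\le\|\sum_{i=0}^n a_ie_i\|\le\|a\|_2$ for all $a$. The inequality above is strict for $p=2$, so a small $\epsilon$ suffices.

(a) Let $\mathcal A^-=\{0\}$ and $\mathcal A^+=\operatorname{conv}\{A_i\}$, with $\sigma_1=1$. If the current classifier errs on $0$ or $A_1$, present that point. Otherwise it is a rule with $f(0)<0\le f(A_1)$, so $f((2/c)e_0)<2/c$. Choose the next sign so that $f(A_i)<2/c$. The segment from $A_1$ to $A_i$ contains a point with $0\le f<2/c$. Present this point, which manipulates. Either the first case occurs infinitely often, or the second occurs $n-1$ times.

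(b) Let $\mathcal A^+=\{0\}$ and $\mathcal A^-=\{-A_i\}$. If the agent $0$ would be misclassified or would manipulate, present it. Otherwise the classifier is the constant $+1$, or a rule with $f(0)\ge2/c$. In both cases the next sign can be chosen so that $-A_i$ is misclassified, and we present that point. Either the first case occurs infinitely often, or the second occurs $n$ times. ∎

We now show that $\delta$ cannot be removed from Theorem 2, and that the exponent in Theorem 3 is exact. The adversary uses decoys, whose responses imitate agents that never arrive.

**Theorem 5.** *Consider the Euclidean norm. Let $R\ge20$ be an integer, $2/c\ge R+6$, and $d=R^{10}+1$. Suppose the rules played by a deterministic learner converge almost surely to $f_*$ whenever the agents are drawn uniformly from a finite set with $0<d_*<1/c$. Then the learner makes at least $R^6$ mistakes on some instance with $d_*\ge1/2$ and $D\le30R$.*

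*Proof.* Use an orthonormal basis consisting of $e_0$ and vectors $e_{ki}$, with $1\le k\le R^6$ and $1\le i\le R^4$. Write $x=x_0e_0+x_\perp$. We use four kinds of points.

- The *anchors* are the positive point $3e_0$, the negative point $0$, and a finite negative subset of $\{x_0=-1,\ \|x_\perp\|\le5\}$ whose convex hull contains $\{x_0=-1,\ \|x_\perp\|\le4\}$.
- The *block* $C_k$ consists of the positive points $h_ke_0+Re_{ki}$, $1\le i\le R^4$, where $h_k=2-k/R^6$.
- The *trap* $u_k=(15/R)\sum_ie_{ki}$ is negative.
- A *decoy* is a positive point $A+4y$, where $A$ lies in a block, $\|y\|=1$ and $y_0>1/\sqrt2$.

All these points have norm at most $15R$. Positive points have $x_0\ge1$ and negative points have $x_0\le0$. So any instance built from them has $d_*\ge1/2$ and $D\le30R$.

Suppose a rule $f$ with normal $y$ is correct on the anchors and on a block point $A$. The anchors give $3y_0>-y_0+4\|y_\perp\|$, so $y_0>1/\sqrt2$. Since $f(0)<0$, we have $0\le f(A)<R+2$. Therefore $A$ and the decoy $A+4y$ both manipulate, and their responses are identical.

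The adversary plays $R^6$ phases. Phase $k$ ends with a mistake, and at most one point of $C_k\cup\{u_k\}$ is ever presented. Let $S_k$ consist of the anchors, the block $C_k$, and all points presented before phase $k$.

**Claim.** *The maximum margin rule of $S_k$ has margin less than $1/c$ and is strictly positive at $u_k$.*

Given the claim, phase $k$ runs as follows. The sequence presented so far has positive probability under uniform sampling from $S_k$. By almost sure convergence, some finite continuation in $S_k$ leads the learner to misclassify $u_k$.

Follow this continuation until the current classifier first errs on an anchor, a point of $C_k$, or $u_k$. Until then, replace each point of $C_k$ by its decoy, which leaves the learner's observations unchanged. Then present the misclassified point and end the phase. The $R^6$ phases give $R^6$ mistakes.

*Proof of the claim.* Let $H$ consist of $C_k$ and the block points presented earlier. Each $x\in H$ has the form $h_xe_0+Re_x$, with distinct basis vectors $e_x$ and $1\le h_k\le h_x\le2$. Let $w$ be the shortest vector with $w^\top x\ge1$ on $H$.

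The $e_x$-coordinate of $w$ is $t_x/R$, where $t_x=\max\{0,1-w_0h_x\}$. Apart from $w_0$, its other coordinates vanish. Minimizing $\|w\|^2$ over $w_0$ gives
$$
w_0R^2=\sum_{x\in H}h_xt_x.\tag{5}
$$
So $w_0\ge0$, and the largest $t_x$ is the common value $t$ on $C_k$. If $t=0$, then (5) gives $w_0=0$ and hence $t=1$, which is absurd. Thus $t>0$ and $w_0=(1-t)/h_k\le1$.

Now (5) gives $\sum t_x\le R^2$. Since $|C_k|=R^4$, we get
$$
t\le R^{-2},\qquad w_0\ge2/5,\qquad \|w_\perp\|^2\le\frac{t\sum t_x}{R^2}\le R^{-2}.
$$

We check that $w^\top x\ge1$ on the remaining positive points of $S_k$, and that $w^\top x\le0$ on the negative points.

- The positive anchor has value $3w_0>1$.
- A decoy has value at least $w_0+4(w_0/\sqrt2-1/R)>1$, because the coordinates of $w$ are nonnegative.
- A nonzero negative anchor has value at most $-w_0+5/R<0$.
- A presented trap $u_j$ has value $0$, because no point of $C_j$ belongs to $H$.

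Since $0$ is a negative point, a rule with normal $y$ and margin $\gamma>0$ on $S_k$ makes $y/(2\gamma)$ feasible in the definition of $w$. Hence the maximum margin rule is $(w^\top x-1/2)/\|w\|$. Its margin is $1/(2\|w\|)\le5/4<1/c$.

Finally, $H$ contains at most one point of each earlier block $C_{k-i}$. That point has $t_x=\max\{0,t-w_0i/R^6\}$, which vanishes unless $i<\frac52R^4$. So at most $\frac72R^4$ terms of (5) are nonzero, and $\frac25R^2\le7R^4t$. Therefore
$$
w^\top u_k=15R^2t\ge6/7>1/2.\qquad∎
$$

Lastly, Theorems 2 and 3 extend neither to dimension one nor to arbitrary norms.

**Example 1.** *For the $\ell_1$-norm on $\mathbb R^2$, and also for $d=1$, no learner's played rules converge to $f_*$ with probability greater than $1/2$ on every instance.*

*Proof.* Let $2/c=3$. Draw uniformly from the negative points $(\pm1,0)$ and the positive point $(0,4)$. The unique maximum margin rule is $x_2-2$. Every rule in a small neighborhood of it has manipulation direction $(0,1)$, and elicits the same response from $(0,4)$ and $(0,3)$.

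Suppose the learner succeeds with probability greater than $1/2$. Then for some $T$, with probability greater than $1/2$, its rules converge to $x_2-2$ and stay in that neighborhood after time $T$.

Move mass $\epsilon$ from $(0,4)$ to a new positive point $(0,3)$, and couple the two runs. On the event just described, the runs coincide unless $(0,3)$ is drawn by time $T$. This has probability at most $T\epsilon$. For small $\epsilon$, the learner therefore converges to $x_2-2$ with probability greater than $1/2$ on the new instance, whose maximum margin rule is $x_2-3/2$. Deleting the first coordinate gives the case $d=1$. ∎

## A Proofs of auxiliary results

*Proof of Lemma 2.* It suffices to treat homogeneous polynomials of degree $m$, with $1\le m\le k$. If $u^\top v_j=0$, then $(u^\top x)^m$ is constant along $v_j$. We show that these powers span all homogeneous polynomials of degree $m$.

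Let $T$ be a linear functional that annihilates them. The polynomial $u\mapsto T((u^\top x)^m)$ has degree at most $k$ and vanishes on $k+1$ distinct hyperplanes. It is therefore divisible by the product of $k+1$ non-proportional linear forms, and so is zero. Its coefficients are nonzero multiples of the values of $T$ on the monomials. Hence $T=0$. ∎

*Proof of Lemma 3.* Let $p\ge2$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Beck, 2017, Chapter 5). For a unit vector $u$, this means
$$
\tfrac12\|u+z\|^2\le\tfrac12+\nabla\|u\|^\top z+\tfrac{p-1}2\|z\|^2.
$$
Since $t\le(1+t^2)/2$, we get $\omega(\sigma)\le(p-1)\sigma^2/2$. Taking $\sigma=\eta/(p-1)$ gives $\varphi(\eta)\ge\eta^2/(2(p-1))$, and so $\Lambda\le2(p-1)$.

Let $1<p<2$. The derivative of $|t|^p$ is $(p-1)$-Hölder with constant at most $2p$. Integrating in each coordinate gives
$$
\|u+z\|^p\le1+p\,\nabla\|u\|^\top z+2\|z\|^p.
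$$
Since $t\le1+(t^p-1)/p$, we get $\omega(\sigma)\le2\sigma^p$. Taking $\sigma=(\eta/4)^{q-1}$ gives $\varphi(\eta)\ge2(\eta/4)^q$. Hence $\Lambda(\eta)\le4^q\eta^{2-q}$. ∎
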